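\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{A Sharp Overparameterization Threshold for Division-Free Elementwise Monotone Estimation of Generic Cubic Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider regressions $y(t)=\Omega(t)\Theta(\theta)$ with a finitely exciting regressor. The polynomial map $\Theta$ sends $q\ge2$ physical parameters to $p$ virtual ones, and its first $q$ components form a diffeomorphism of $\R^q$. We ask when a real-analytic estimator, with any number of states, can drive every element of the parameter error monotonically to zero. For maps of degree $3 \bmod 4$, cubic maps in particular, there is a sharp threshold. ({\it i}) If $2p\ge3q$, then for almost every such map a division-free estimator achieves this exponentially from any prescribed initial estimate. ({\it ii}) If $2p<3q$, then almost every such map has an initial estimate from which no analytic estimator achieves it: all monotone ones stall forever at some true parameter value. For $2p\le3q-2$ this holds for almost every initial estimate. For the other odd degrees above one, ({\it i}) persists and failure occurs on an open set of maps. We also give an exact solvability criterion: the sign of each initial error must be the sign of a polynomial in the virtual parameters. Thus polynomiality and invertibility do not suffice for division-free monotone estimation.
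\end{abstract}

\section{Introduction}

Physical models usually lead to regressions that are linear in $p$ virtual parameters $\Theta(\theta)$, which depend nonlinearly on $q\le p$ physical parameters $\theta$. Estimating $\Theta(\theta)$ first and inverting afterwards involves divisions or roots, and these may become singular during the transient. This motivates laws that update an estimate of $\theta$ directly.

Several such laws are based on dynamic regressor extension and mixing (DREM) \cite{ABOP}. Those of \cite{OGNPR,ORA} require $q$ selected components of $\Theta$ to be strongly monotone, possibly after a change of variables. They make a norm of the error decrease, and in \cite{ORA} finite excitation is enough for exponential convergence. Glushchenko and Lastochkin \cite{GL} obtained a law that is free of divisions, uses no parameter bounds, and makes \emph{each element} of the error decrease. They assume that the selected components $\psi$ satisfy a linearizing identity $\mathcal S(\psi)=\mathcal G(\psi)\theta$, with an invertible $\mathcal G$, that can be evaluated from the DREM signals. They suggest that this holds whenever $\Theta$ is polynomial and invertible. Two questions remain:
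\begin{enumerate}
\item[\textbf{Q1.}] Can these properties be obtained for every invertible polynomial parameterization, if necessary with other filters, more states, or a law that is nonlinear in the estimate?
\item[\textbf{Q2.}] Is anything lost by discarding the other $p-q$ virtual parameters?
\end{enumerate}

We answer both for real-analytic estimators of any order. We assume that $q\ge2$ and that $\psi$ is a diffeomorphism of the whole of $\R^q$. The results are as follows.
\begin{enumerate}
\item[\textbf{R1.}] An analytic monotone convergent estimator exists if and only if the sign of each initial error is the sign of a polynomial in $\Theta(\theta)$. A polynomial, exponentially convergent one then exists too (Theorem~\ref{th:crit}).
\item[\textbf{R2.}] Consider maps of degree $3\bmod4$. If $2p\ge3q$, almost all of them admit such an estimator for every initial estimate. If $2p<3q$, almost none do (Theorem~\ref{th:main}).
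\item[\textbf{R3.}] For these degrees, and whatever $p$ is, analytic laws that use only the DREM signals of a fixed selection of $q$ components fail for almost every map (Corollary~\ref{cor:sel}).
\end{enumerate}
The convergence theorem of \cite{GL} is not affected. What fails is the suggested generality of its assumption, as long as the maps in it are polynomial, as in all examples of \cite{GL}, or analytic. To our knowledge, no condition that is necessary for all analytic estimators was known before.

The obstruction is a non-real parameter vector that generates the same data as a real one. Its geometric counterparts are familiar as solitary points and whiskers of real images \cite{Viro,BG}. The criterion in \textbf{R1} is an instance of separating semialgebraic sets by a polynomial, which can fail \cite{Mos} and is analyzed in \cite{AAB}. The number $3q/2$ is the usual dimension bound for triple points of generic maps. Our main task is to show that below this bound a triple point of the harmful \emph{real} type is forced. Multiple-point formulas \cite{Kl} do not apply directly, because polynomial maps have non-generic multiple points at infinity. We show that these points determine the parity of the count.

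\medskip\noindent\textbf{Notation and Definitions.} We write $\jj$ for the imaginary unit, $\nabla$ for the Jacobian, $\adj$ for the adjugate, and $\Theta_{[m]}$ for the homogeneous part of degree $m$ of $\Theta$. Regressors are bounded and piecewise continuous. A regressor $\Omega(t)\in\R^{n\times p}$ is \emph{finitely exciting} ($\Omega\in\mathrm{FE}$) if $\int_0^{t_e}\Omega^{\rm T}\Omega\,dt\ge\alpha I_p$ for some $t_e,\alpha>0$.

We use two facts from \cite[Proposition 2.6.2 and Theorem 2.6.6]{BCR}. If $f,g$ are continuous semialgebraic functions on a closed semialgebraic set, then there are $C,N,m$ such that
\begin{equation}\label{eq:loj}
\begin{aligned}
|g(\xi)|&\le C(1+|\xi|^2)^N,\\
|g(\xi)|^m&\le C(1+|\xi|^2)^N|f(\xi)|\quad\text{provided }f^{-1}(0)\subset g^{-1}(0).
\end{aligned}
\end{equation}

\section{Problem Statement}

Let $\Theta:\R^q\to\R^p$ be a known polynomial map, and let the measured signals satisfy
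\begin{equation}\label{eq:reg}
y(t)=\Omega(t)\Theta(\theta),\qquad y(t)\in\R^n,
\end{equation}
with $n\ge1$ fixed. Write $\Theta=\col\{\psi,\chi\}$, where $\psi=\LL\Theta$ and $\LL=[I_q\;\,0]$. Any other selection matrix of full rank reduces to this one by a linear change of the virtual parameters. The feasibility conditions are those of \cite{GL}, the second in its most favorable, global form:
\begin{enumerate}
\item[\textbf{FC1.}] $\Omega\in\mathrm{FE}$.
\item[\textbf{FC2.}] $\psi$ is a bijection of $\R^q$, and $\det\nabla\psi$ has no real zero. We then call $\Theta$ \emph{admissible}.
\end{enumerate}

An \emph{estimator} with initial estimate $c\in\R^q$ is a finite-dimensional system
\begin{equation}\label{eq:est}
\dot x=f(t,x,\Omega,y),\quad x(0)=x_0,\qquad \hat\theta=h(t,x),\quad h(0,x_0)=c.
\end{equation}
Its order, $f$, $h$ and $x_0$ may depend on $\Theta$ and $c$ in any way. It is \emph{smooth}, \emph{analytic} or \emph{polynomial} if $f$ and $h$ are so on their open domains. Polynomial estimators are the division-free ones. Analytic estimators may also contain exponential weights and normalizations such as $1/(1+|\Omega|^2)$.

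With $\tilde\theta=\hat\theta-\theta$, the goals are
\begin{subequations}\label{eq:goals}
\begin{gather}
\tilde\theta(t)\to0\quad\text{as }t\to\infty,\label{eq:conv}\\
|\tilde\theta_i(t)|\ \text{is non-increasing for }i=1,\dots,q.\label{eq:mono}
\end{gather}
\end{subequations}
They must hold, with the solution defined for all $t\ge0$, for every $\theta\in\R^q$ and every $\Omega\in\mathrm{FE}$. We say that $\Theta$ is \emph{solvable from $c$} if some analytic estimator with initial estimate $c$ achieves \eqref{eq:goals}.

Our positive results use the extension of \cite{GL}. For $\sigma>0$ and zero initial conditions, let
\begin{equation}\label{eq:ext}
\dot{\overline y}=e^{-\sigma t}\Omega^{\rm T}y,\quad
\dot{\overline\Omega}=e^{-\sigma t}\Omega^{\rm T}\Omega,\quad
\Delta=\det\overline\Omega,\quad \YY=\adj\{\overline\Omega\}\overline y .
\end{equation}
These signals are bounded, $\YY=\Delta\Theta(\theta)$, and $\Delta\ge0$. Under \textbf{FC1}, $\Delta\ge(\alpha e^{-\sigma t_e})^p$ for $t\ge t_e$. The weight $e^{-\sigma t}$ can be generated by one more state, so \eqref{eq:ext} is a polynomial system.

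\section{Main Result}

\subsection{What monotonicity forces}

The response of any smooth estimator to a weak regressor is described by polynomials in the virtual parameters.

\begin{lemma}\label{lem:taylor}
Let a smooth estimator satisfy \eqref{eq:mono} for all $\Omega\in\mathrm{FE}$ and all $\theta$ in an open set $D\subset\R^q$. Fix a regressor $\Omega$, a time $T$ and an index $i$. There are real polynomials $P_0,P_1,\dots$ on $\R^p$ with the following properties for every $\theta\in D$.
\begin{enumerate}
\item[(a)] Under the regressor $\varepsilon\Omega$, the Taylor series of $\hat\theta_i(T)-c_i$ at $\varepsilon=0$ is $\sum_m\varepsilon^mP_m(\Theta(\theta))$.
\item[(b)] If $\theta_i=c_i$, all its coefficients vanish. Otherwise the first nonzero coefficient, if any, has the sign of $\theta_i-c_i$.
\item[(c)] If the estimator is analytic and all coefficients vanish, then $\hat\theta_i(T)=c_i$ for every $\varepsilon$.
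\end{enumerate}
\end{lemma}

\begin{proof}
For $(a,b)\in\R\times\R^p$, feed \eqref{eq:est} with $(a\Omega,\Omega b)$ in place of $(\Omega,y)$, and put $\Phi(a,b)=\hat\theta_i(T)-c_i$. The regressor $\varepsilon\Omega$ corresponds to $(a,b)=\varepsilon(1,\Theta(\theta))$. Every regressor on $[0,T]$, including zero, extends to a finitely exciting one. So at these points the solution exists on $[0,T]$ and obeys \eqref{eq:mono}. By the theorems on dependence of solutions on parameters, $\Phi$ is smooth near these points, and analytic if the estimator is.

Let $\Phi_m$ be the term of degree $m$ in the Taylor series of $\Phi$ at the origin. Then $P_m(\xi)=\Phi_m(1,\xi)$ gives (a). The inequality $|\hat\theta_i(T)-\theta_i|\le|c_i-\theta_i|$ implies that $\Phi=0$ if $\theta_i=c_i$, and that $(\theta_i-c_i)\Phi\ge0$ in any case. Letting $\varepsilon\to0^+$ gives (b). Part (c) is the identity theorem in $\varepsilon$.
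\end{proof}

\begin{definition}
A \emph{ghost pair} for $c_i\in\R$ is a pair $(\theta,\zeta)\in\R^q\times\C^q$ such that $\Theta(\zeta)=\Theta(\theta)$ and $\zeta_i=c_i\ne\theta_i$.
\end{definition}

\begin{proposition}\label{pr:ghost}
Let $(\theta,\zeta)$ be a ghost pair for $c_i$, and let an estimator satisfy \eqref{eq:mono} for all real parameters. Suppose that the true parameter is $\theta$.
\begin{enumerate}
\item[(a)] If the estimator is smooth, then under $\varepsilon\Omega$ we have $\hat\theta_i(T)-c_i=O(\varepsilon^m)$ for every $\Omega$, $T$ and $m$.
\item[(b)] If it is analytic, then $\hat\theta_i(t)\equiv c_i$ for every regressor. In particular, $\Theta$ is not solvable from $c$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:taylor}(b), the polynomial $P_m\circ\Theta$ vanishes on the real hyperplane on which the $i$th coordinate is $c_i$. It therefore vanishes on the complex hyperplane as well. Hence $P_m(\Theta(\theta))=P_m(\Theta(\zeta))=0$ for all $m$. Now apply parts (a) and (c) of the lemma.
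\end{proof}

In other words, an analytic estimator cannot exclude the complex vector $\zeta$. For that vector its $i$th estimate is already exact, so monotonicity forbids it to move.

\subsection{An exact solvability criterion}

Call a finite list of real polynomials on $\R^p$ a \emph{sign list} for $c_i$ if two conditions hold at every point $\Theta(\theta)$, $\theta\in\R^q$. If $\theta_i=c_i$, all members vanish. If $\theta_i\ne c_i$, some member is nonzero, and the first such member has the sign of $\theta_i-c_i$. The next lemma is a standard use of \eqref{eq:loj}; compare \cite[Section 7.7]{BCR}.

\begin{lemma}\label{lem:merge}
If $\Theta$ is admissible and a sign list for $c_i$ exists, then there is one with a single member.
\end{lemma}

\begin{proof}
It suffices to merge the first two members $P,Q$. By \textbf{FC2}, $\Theta$ is a closed embedding, so
\[
Z=\{\Theta(\theta):\ (\theta_i-c_i)\,Q(\Theta(\theta))\le0\}
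\]
is closed and semialgebraic. On $Z$, $P=0$ implies $Q=0$. By \eqref{eq:loj}, $|Q|^m\le U|P|$ on $Z$, with $U=C(1+|\xi|^2)^N$. Enlarging $U$, we may take $m$ odd.

Put $P^*=2UP+Q^m$. On $Z$, $P^*$ has the sign of $P$, and it vanishes exactly where both $P$ and $Q$ do. On the rest of $\Theta(\R^q)$, $Q$ has the nonzero sign of $\theta_i-c_i$, while $P$ has this sign or vanishes. So $P^*$ has this sign too. Thus $P^*$ can replace $P,Q$.
\end{proof}

\begin{theorem}\label{th:crit}
Let $\Theta$ be admissible and $c\in\R^q$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\Theta$ is solvable from $c$.
\item[(ii)] For each $i$ there is a real polynomial $P_i$ such that
\[
\sgn P_i(\Theta(\theta))=\sgn(\theta_i-c_i)\quad\text{for all }\theta\in\R^q .
\]
\item[(iii)] A polynomial estimator with initial estimate $c$ achieves \eqref{eq:goals}, with bounded states and exponential convergence.
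\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (iii) implies (i).

\emph{(i) implies (ii).} Fix $i$ and one $\Omega\in\mathrm{FE}$. Let $P_{T,m}$ be the polynomials of Lemma~\ref{lem:taylor} for $T=1,2,\dots$. If $\theta_i\neq c_i$, then \eqref{eq:conv} gives $\hat\theta_i(T)\ne c_i$ for some $T$. By part (c) of that lemma, some $P_{T,m}(\Theta(\theta))$ is nonzero.

By Hilbert's basis theorem there is $N$ such that the $P_{T,m}$ with $T,m\le N$ have the same common zeros as the whole family. Order them by $T$ and then by $m$. At any point, the first nonzero member is the leading Taylor coefficient for its $T$. By Lemma~\ref{lem:taylor}(b) this is a sign list, and Lemma~\ref{lem:merge} gives (ii).

\emph{(ii) implies (iii).} Write $P_i(\Theta(\theta))=(\theta_i-c_i)W_i(\theta)$. The polynomial $W_i$ is nonnegative, and positive where $\theta_i\ne c_i$. Let $J=\nabla\psi$. Changing the sign of $\Theta_1$ if necessary, we have $\det J>0$. Put
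\[
\varphi(\lambda,v)=\psi^{-1}\big((1-\lambda)v+\lambda\psi(0)\big).
\]
By \eqref{eq:loj} there is a polynomial $K$ such that $|\partial_\lambda W_i(\varphi(\lambda,v))|\le K(v)$ on $[0,1]\times\R^q$ for all $i$. With $\xi=\Theta(\theta)$ and $\gamma>0$, consider
\begin{equation}\label{eq:law}
\begin{aligned}
\dot\eta&=\gamma\Delta^r\adj\{J(\eta)\}\big(\LL\xi-\psi(\eta)\big),&\eta(0)&=0,\\
\dot\lambda&=-\gamma\Delta^r\det\{J(\eta)\}\,\lambda,&\lambda(0)&=1,\\
\dot{\hat\theta}_i&=\gamma\Delta^r\big[P_i(\xi)-M_i\,(\hat\theta_i-c_i)\big],&\hat\theta_i(0)&=c_i,
\end{aligned}
\end{equation}
where $M_i=W_i(\eta)+\lambda K(\LL\xi)$. The first line is the classical global Newton flow \cite{Sm}. Take $r\ge1$ at least as large as the degrees in $\xi$ of the right-hand sides. Since $\Delta\xi=\YY$, they are then polynomials in the states and in the measured signals $\Delta,\YY$.

Let a prime denote differentiation in $\tau=\gamma\int_0^t\Delta^r$. After $t_e$, $\tau$ grows at least linearly in $t$. The quantities $\psi(\eta)-\psi(\theta)$ and $\lambda$ satisfy the same scalar linear equation, so $\eta=\varphi(\lambda,\psi(\theta))$. Thus $\eta$ stays on a compact arc, on which $\det J$ has a positive lower bound, and $\lambda$ decreases to zero exponentially. By the choice of $K$, with $W=W_i(\theta)$,
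\[
M_i'\le0,\qquad 0\le M_i-W\le2\lambda K(\psi(\theta)).
\]

We have $\hat\theta_i-c_i=P_i(\xi)R$, where $R'=1-M_iR$ and $R(0)=0$. Clearly $R\ge0$. The function $\rho=1-M_iR$ satisfies $\rho(0)=1$ and
\[
\rho'=-M_i\rho-M_i'R\ge-M_i\rho,
\]
so $\rho>0$. Hence $R$ increases and $WR\le M_iR<1$. Therefore
\[
\tilde\theta_i=(c_i-\theta_i)E,\qquad E=1-WR,
\]
where $E$ is positive and non-increasing. This proves \eqref{eq:mono}. If $\theta_i=c_i$, then $\tilde\theta_i\equiv0$. Otherwise $W>0$, and
\[
E'=-WE+(M_i-W)WR\le-WE+2\lambda K(\psi(\theta)),
\]
so $E\to0$ exponentially. All states are bounded.
\end{proof}

The law \eqref{eq:law} adds $q+1$ states to the architecture of \cite{GL} and needs no bounds on $\theta$. As in \cite{GL}, its rate depends on $\theta$ and on the regressor.

\subsection{The threshold}

Let $\delta\ge3$ be odd, and let $\PP$ be the vector space of real polynomial maps $\R^q\to\R^p$ of degree at most $\delta$. The admissible maps have nonempty interior in $\PP$. Indeed, the map
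\[
\psi_*(\theta)=(1+|\theta|^2)^{(\delta-1)/2}\,\theta
\quad\text{satisfies}\quad
\nabla\psi_*\ge(1+|\theta|^2)^{(\delta-1)/2}I_q .
\]
So all maps of degree at most $\delta$ close to $\psi_*$ are strongly monotone, and hence diffeomorphisms. Below, ``almost every $\Theta$'' means every $\Theta$ outside a proper algebraic subset of $\PP$.

\begin{theorem}\label{th:main}
Let $p\ge q\ge2$, and let $\delta\ge3$ be odd.
\begin{enumerate}
\item[(a)] If $2p\ge3q$, almost every admissible $\Theta\in\PP$ is solvable from every $c$, by an exponentially convergent polynomial estimator.
\item[(b)] If $2p<3q$ and $\delta\equiv3\pmod4$, almost every admissible $\Theta\in\PP$ has a ghost pair, and so is unsolvable from some $c$. If moreover $2p\le3q-2$, then for each fixed $c$ almost every admissible $\Theta$ has a ghost pair for $c_1$.
\item[(c)] If $2p<3q$, then for every odd $\delta\ge3$ a nonempty open subset of $\PP$ consists of admissible maps that are unsolvable from some $c$.
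\end{enumerate}
\end{theorem}

By Fubini's theorem, the last claim of (b) implies that, outside a null set of maps, an admissible $\Theta$ is unsolvable from almost every $c$.

We use repeatedly that polynomials of degree at most $\delta$ take independent values at three distinct points of $\C^q$. Thus
\begin{equation}\label{eq:triple}
\Theta(z)=\Theta(z')=\Theta(z'')
\end{equation}
imposes $2p$ independent linear conditions on $\Theta$. Likewise, forms of degree $\delta$ take independent values at three pairwise non-proportional vectors.

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
Triples of points depend on $3q\le2p$ parameters. Counting dimensions, almost every $\Theta$ has the following properties.
\begin{enumerate}
\item[\textbf{G1.}] $\psi_{[\delta]}$ has no zero in $\C^q\setminus\{0\}$.
\item[\textbf{G2.}] Equation \eqref{eq:triple} has finitely many solutions in distinct points, and none with $z_i'=z_i''$ for some $i$.
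\end{enumerate}
By \textbf{G1}, the ring $B=\R[\theta_1,\dots,\theta_q]$ is a finite module over its subring $A=\R[\Theta_1,\dots,\Theta_p]$.

Let $S$ be the set of real $\theta$ such that $\Theta(\theta)$ has a second preimage $\zeta\in\C^q$. By \textbf{FC2}, $\zeta$ is not real, so $(\theta,\zeta,\bar\zeta)$ solves \eqref{eq:triple}. By \textbf{G2}, $S$ is finite and no such $\zeta$ has a real coordinate.

Take a real $\theta\notin S$, and let $\mathfrak m\subset A$ be the ideal of elements that vanish at $\theta$. The ideal $\mathfrak mB$ has the single complex zero $\theta$. This zero is simple, since $\nabla\psi(\theta)$ is invertible. So $B/\mathfrak mB=\R$, which gives $\mathfrak m(B/A)=B/A$. By Nakayama's lemma, some element of $1+\mathfrak m$ annihilates $B/A$.

Let $G$ be the sum of the squares of a finite set of generators of the ideal $\{g\in A: gB\subset A\}$. We have shown that $G>0$ on $\R^q\setminus S$. Moreover, $(\theta_i-c_i)G=P\circ\Theta$ for some real polynomial $P$.

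Since $\Theta$ is a finite map, $Y=\Theta(\{z\in\C^q:z_i=c_i\})$ is algebraic. It is invariant under conjugation, so it is defined by real equations. If $\theta\in S$ and $\theta_i\ne c_i$, then $\Theta(\theta)\notin Y$, because no second preimage has a real coordinate. By interpolation, there is a real polynomial $Q$ that vanishes on $Y$ and satisfies $Q(\Theta(\theta))=\theta_i-c_i$ on $S$. Then $(P,Q)$ is a sign list for $c_i$. Apply Lemma~\ref{lem:merge} and Theorem~\ref{th:crit}.
\end{proof}

The negative parts rest on a parity count.

\begin{lemma}\label{lem:parity}
Let $2\le q\le p<3q/2$, $\delta\equiv3\pmod4$ and $c\in\R^q$. Put $e=3q-1-2p$. For almost every $\Theta\in\PP$, the system formed by \eqref{eq:triple} and
\begin{equation}\label{eq:lin}
z_1'=z_1'',\qquad z_l'+z_l''=2c_l\quad(1\le l\le e)
\end{equation}
has an odd number of solutions $(z,\{z',z''\})$ in distinct points of $\C^q$. All of them are nondegenerate and satisfy $z_1\ne z_1'$.
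\end{lemma}

\begin{proof}
Put $k=p-q$, so that $2k+e=q-1$.

We use zero counts modulo 2 \cite[Chapter 2]{GP}. Consider a continuous section of a real vector bundle of rank $d$ over a compact $d$-manifold, with no zero on the boundary. Its \emph{count} is the parity of the number of zeros of a small transversal perturbation. The count is additive over pieces of the manifold, and invariant under homotopies that have no zero on the boundary. If some components vanish transversally, it equals the count of the remaining components on their zero set.

\medskip\emph{Step 1: reduction to one real map.}
The triples satisfying \eqref{eq:lin} form an affine space of dimension $2p$. Hence the pairs (complex map, ordered solution) form a smooth irreducible variety whose dimension is that of the space of maps. Outside a proper algebraic set of maps, the number of solutions is therefore a constant $N$, all solutions are nondegenerate, and none lies on the proper subvariety $z_1=z_1'$.

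For real $\Theta$, conjugation permutes the solutions. If $\Theta$ is injective on $\R^q$, the fixed ones are those of the form $(\theta,\{\zeta,\bar\zeta\})$ with $\theta$ real and $\zeta$ non-real. Call them \emph{real solutions}. Their number has the parity of $N$, so it suffices to count them for one $\Theta$ outside the exceptional set.

Introduce the homogenizations $\Psi(z,s)=s^\delta\psi(z/s)$ and $X(z,s)=s^\delta\chi(z/s)$. Take $\psi$ so close to $\psi_*$ that
\begin{equation}\label{eq:pos}
b^{\rm T}\nabla_z\Psi(a,s)\,b>0\quad\text{for all real }(a,s)\ne0,\ b\ne0.
\end{equation}
This is an open condition. So we may also assume \textbf{G1}, and exclude two further null sets of maps in Steps 3 and 4. By \eqref{eq:pos}, $\Psi(\cdot,s)$ is strictly monotone and coercive. Hence $(a,s)\mapsto(\Psi(a,s),s)$ is a homeomorphism of $\R^{q+1}$.

\medskip\emph{Step 2: a section with even count.}
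For $(\zeta,s)\in\C^q\times\R$, let $\theta\in\R^q$ solve $\Psi(\theta,s)=\re\Psi(\zeta,s)$. Define $F=(F_1,F_2,F_3)$, with values in $\R^q\times\C^k\times\R^e=\R^{2q-1}$, by
\[
F_1=\im\Psi(\zeta,s),\quad F_2=X(\zeta,s)-X(\theta,s),\quad F_3=(\re\zeta_l-c_ls)_{l\le e}.
\]
Write $\zeta=a+\jj b$. Uniformly on the sphere $|a|^2+s^2=1$,
\[
\begin{aligned}
F_1&=\nabla_z\Psi(a,s)b+O(|b|^3)&&\text{as }b\to0,\\
F_1&=-\psi_{[\delta]}(b)+O(|b|^{\delta-1})&&\text{as }|b|\to\infty,
\end{aligned}
\]
since $\jj^\delta=-\jj$. By \eqref{eq:pos} and Euler's identity, there are $0<r_0<r_1$ such that $b^{\rm T}F_1>0$ for $0<|b|\le r_0$, and $b^{\rm T}F_1<0$ for $|b|\ge r_1$.

Consider the compact $(2q-1)$-manifold
\[
\{(a+\jj b,s):\ |a|^2+s^2=1,\ b_1=0,\ r_0\le|b|\le r_1\}.
\]
Negation $(\zeta,s)\mapsto(-\zeta,-s)$ and conjugation $(\zeta,s)\mapsto(\bar\zeta,s)$ generate a free action of $\mathbb Z_2^2$ on it. They turn $F$ into $-F$ and $(-F_1,\bar F_2,F_3)$, respectively. So $F$ is a section of a vector bundle of rank $2q-1$ over the quotient $\mathcal B$. By rescaling to $s=1$, its zeros with $s\ne0$ correspond one-to-one to the real solutions, and they are transversal.

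Choose a path $\Lambda:[r_0,r_1]\to SO(q)$ from $I_q$ to $\mathrm{diag}\{(-1)^{q-1},-I_{q-1}\}$. The section $(\Lambda(|b|)b,0,0)$ has no zero. Since $b_1=0$, its first component is $b$ at $|b|=r_0$ and $-b$ at $|b|=r_1$. The linear homotopy from this section to $F$ thus has no zero on $\partial\mathcal B$. Hence \emph{the count of $F$ on $\mathcal B$ is even}.

\medskip\emph{Step 3: the zeros with $s=0$.}
At such a zero, $\Theta_{[\delta]}(\zeta)=\Theta_{[\delta]}(\theta)$, and $\theta\ne0$ by \textbf{G1}.

Suppose that $\zeta$ is not a complex multiple of a real vector. Then $\theta,\zeta,\bar\zeta$ are pairwise non-proportional, so this equality imposes $2p$ independent real conditions on $\Theta_{[\delta]}$. The pairs $(\theta,\zeta)$ with $\im\zeta_1=0$ and $\re\zeta_l=0$ for $l\le e$ depend, up to real scaling, on $3q-2-e=2p-1$ parameters. Such zeros therefore occur only for a null set of maps, which we exclude.

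Otherwise $\zeta=\omega u$ with $u$ real, and $\omega^\delta$ is real because $\psi_{[\delta]}(\zeta)$ is. As $\delta$ is odd, we may rescale so that $\omega^\delta=1$. The conditions $b\ne0$ and $b_1=0$ give $\omega\ne1$ and $u_1=0$. Thus the zeros with $s=0$ lie in the disjoint subsets
\[
S_\omega=\{(\omega u,0):\ u\in\R^q\setminus\{0\},\ u_1=0\}/\R^*
\]
of $\mathcal B$, where $\omega^\delta=1$ and $\im\omega>0$. There are $(\delta-1)/2$ such sets, which is an odd number. It remains to show that each has a small neighborhood with odd count. Step 2 then implies that the number of real solutions is odd.

\medskip\emph{Step 4: the count near $S_\omega$.}
For real $u\ne0$ and small complex $s$, let $\vartheta(u,s)$ be the solution near $u$ of $\Psi(\vartheta,s)=\psi_{[\delta]}(u)$. Expand
\[
\vartheta(u,s)=u+s\beta(u)+O(s^2),\qquad X(\vartheta(u,s),s)=\sum_{m\ge0}g_m(u)s^m,
\]
where $\beta=-(\nabla\psi_{[\delta]})^{-1}\psi_{[\delta-1]}$. The coefficients are real. Since $\vartheta(-u,-s)=-\vartheta(u,s)$, the functions $\beta$ and $g_1$ are even, and $g_2$ is odd.

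The matrix $\nabla_z\Psi(\omega u,0)=\bar\omega\nabla\psi_{[\delta]}(u)$ is invertible. So near $(\omega u,0)$ the equation $F_1=0$ is transversal in $\C^q\times\R$. By homogeneity, its solutions are
\[
\zeta=\omega\,\vartheta(u,\bar\omega s),\quad\text{with}\quad\theta=\vartheta(u,s).
\]
On this set, for $|u|$ of order one,
\[
\zeta=\omega u+s\beta(u)+O(s^2),\qquad F_2=\sum_{m\ge1}(\bar\omega^m-1)g_m(u)s^m .
\]
The condition $b_1=0$ reads $u_1\im\omega+O(s^2)=0$. It is transversal, and it determines $u_1=O(s^2)$ as a function of $s$ and $u'=(u_2,\dots,u_q)$.

Hence $F_1$ vanishes transversally in $\mathcal B$ near $S_\omega$, and there its zero set is the tube
\[
V=\{[u':s]:\ |s|\le s_0|u'|\}\subset\RP^{q-1}.
\]
On $V$, $(F_2,F_3)$ is an odd map of $(u',s)$ into $\R^{q-1}$. It is thus a section of $H^{\oplus(q-1)}$, where $H$ is the hyperplane line bundle. We need its count on $V$.

The numbers $\bar\omega-1$ and $\bar\omega^2-1$ form a real basis of $\C$, since their ratio $\bar\omega+1$ is not real. Let $|u'|=1$ and $s\neq0$. Write $F_2$ in this basis and divide its two parts by $s$ and $s^2$. Divide the first component of $F_3$ by $s$, and the others by $\re\omega\ne0$. The result is $\Gamma(u')+O(s)$, where
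\[
\Gamma(u')=\big(g_1,\ g_2,\ \beta_1-c_1,\ u_2,\dots,u_e\big)\big|_{u_1=0}\in\R^{q-1}.
\]
The entry $\beta_1-c_1$ is absent if $e=0$.

For almost all choices of coefficients, $\Gamma$ has no zero on the unit sphere. To see this, note that at a fixed $u$ the values $\beta_1$, $g_1$, $g_2$ can be varied freely, in this order, through $\psi_{[\delta-1]}$, $\chi_{[\delta-1]}$, $\chi_{[\delta-2]}$. If $e=0$, these are $2k$ equations on a sphere of dimension $2k-1$. If $e\ge1$, they are $2k+1$ equations on the sphere $u_1=\dots=u_e=0$, of dimension $2k$. We exclude the null set of maps for which a zero exists. For small $s_0$, the section then has no zero with $0<|s|\le s_0|u'|$.

Extend the section continuously over the complement of $V$ in $\RP^{q-1}$, which is a ball. The total count is odd, because the section $u'$ of the same bundle has exactly one zero. The count on the ball equals that of any extension of $\Gamma$ to the unit ball of $\R^{q-1}$.

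The latter count is even. Indeed, identify antipodal boundary points of the unit ball to obtain another copy of $\RP^{q-1}$. Each even component of $\Gamma$ then extends to a section of the trivial line bundle, and each odd component to a section of $H$. There are $k+\min(e,1)$ even components, and this number is positive because $2k+e=q-1\ge1$. A bundle with a trivial summand has a section without zeros, so its count is even.

Hence the count on $V$ is odd, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(b) and (c)]
Let $\Theta$ be admissible and outside the exceptional set of Lemma~\ref{lem:parity}. Conjugation fixes one of the solutions, since their number is odd. As $\Theta$ is injective on $\R^q$, this solution is $(\theta,\{\zeta,\bar\zeta\})$, where $\theta$ and $\zeta_1$ are real and $\theta_1\ne\zeta_1$. So $(\theta,\zeta)$ is a ghost pair for the value $\zeta_1$. If $2p\le3q-2$, then $e\ge1$, and \eqref{eq:lin} gives $\zeta_1=c_1$. Proposition~\ref{pr:ghost} now proves (b).

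For (c), take a cubic $\Theta$ as in Step 1 above, so that $\psi$ is strongly monotone and there is a nondegenerate real solution. Add $\nu\psi_*$ to $\psi$, where $\psi_*$ has degree $\delta$ and $\nu>0$ is small. By the implicit function theorem, the real solution persists for the new map and for all nearby maps in $\PP$. The symmetric part of the new Jacobian is at least $\nu(1+|\theta|^2)^{(\delta-1)/2}I_q$. So all sufficiently close maps are also admissible.
\end{proof}

We can now answer \textbf{Q2}.

\begin{corollary}\label{cor:sel}
Let $p\ge q\ge2$, $\delta\equiv3\pmod4$ and $c\in\R^q$. For almost every admissible $\Theta\in\PP$, no analytic estimator that receives the data only through the signals $\Delta$ and $\LL\YY$ of \eqref{eq:ext} achieves \eqref{eq:goals} from $c$.
\end{corollary}

\begin{proof}
Under the input $(a\Omega,\Omega b)$ of Lemma~\ref{lem:taylor}, these signals become $a^{2p}\Delta$ and $a^{2p-1}\Delta\,\LL b$. So the polynomials $P_m(\xi)$ depend on $\LL\xi$ only. The proof of Proposition~\ref{pr:ghost} then applies to any ghost pair of $\psi$. Since $2q\le3q-2$, Theorem~\ref{th:main}(b) with $p=q$ provides such a pair for almost every $\psi$.
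\end{proof}

The law of \cite{GL} has this form when its linearizing maps are analytic. Comparing with Theorem~\ref{th:main}(a), we see that for $2p\ge3q$ the discarded virtual parameters are exactly what makes the generic problem solvable.

\begin{remark}\label{rem:smooth}
Analyticity cannot be weakened to smoothness. For every admissible $\Theta$, the goals \eqref{eq:goals} are achieved by
\[
\dot{\hat\theta}=e^{-1/\Delta^2}\big(\psi^{-1}(\LL\YY/\Delta)-\hat\theta\big),
\]
extended by zero at $\Delta=0$. This law is smooth, because by \eqref{eq:loj} all derivatives of $\psi^{-1}$ grow polynomially. It uses a division and the explicit inverse, and its response to $\varepsilon\Omega$ is smaller than every power of $\varepsilon$. By Proposition~\ref{pr:ghost}(a), every smooth monotone estimator responds this slowly at a ghost pair.
\end{remark}

\section{Examples}

\subsection{Academic examples}

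Let $\psi=\col\{\theta_1+\theta_1^3,\ \theta_1+\theta_2\}$. Its inverse is not rational, so no linearizing identity with polynomial $\mathcal S$ and $\mathcal G$ exists. Since $v\mapsto v+v^3$ is increasing, condition (ii) of Theorem~\ref{th:crit} holds with
\[
P_1=\psi_1-c_1-c_1^3,\qquad P_2=(\psi_2-c_2)+(\psi_2-c_2)^3-\psi_1 .
\]
So \eqref{eq:law} is a division-free monotone estimator for this model.

Next, let $\Theta=(1+\theta_1^2+\theta_2^2)\col\{\theta_1,\theta_2,\theta_1^2\}$. Here $\nabla\psi\ge I_2$, so the polynomial law
\[
\dot{\hat\theta}=\gamma\Delta\big(\LL\YY-\Delta\psi(\hat\theta)\big)
\]
of \cite{OGNPR,ORA} converges exponentially with decreasing $|\tilde\theta|$. However, $\Theta$ vanishes at $0$, at $(c_1,\jj\sqrt{1+c_1^2})$ and at $(\jj\sqrt{1+c_2^2},c_2)$. If the true value is $\theta=0$, then by Proposition~\ref{pr:ghost} every analytic estimator that satisfies \eqref{eq:mono} stays at $c$ forever, whatever $c$ is. So monotonicity of the norm cannot be upgraded to elementwise monotonicity. Since $2p=3q$ here, the example also shows that ``almost every'' cannot be dropped from Theorem~\ref{th:main}(a).

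\subsection{Two first-order lags in series}

A ghost pair stalls the estimator at particular true values, which may form a null set. On a restricted parameter domain the failure can be total.

Two lags in series with poles $-\theta_1$ and $-\theta_2$ give the parameterization
\[
\Theta=\col\{\theta_1+\theta_2,\ \theta_1\theta_2\},\qquad D=\{\theta:\theta_1<\theta_2\}.
\]
Any symmetric polynomials may be appended to $\Theta$. On $D$ the map is injective, and its Jacobian has full rank. Nevertheless, \emph{every analytic estimator that satisfies \eqref{eq:mono} for all $\theta\in D$ and all $\Omega\in\mathrm{FE}$ has $\hat\theta\equiv c$ for all these $\theta$ and $\Omega$.}

To prove this, fix $i$, $\Omega$ and $T$. Suppose that $\pi=P_m\circ\Theta$ is the first polynomial from Lemma~\ref{lem:taylor} that is not identically zero. Then $(\theta_i-c_i)\pi\ge0$ on $D$. Both lines $\theta_1=c_i$ and $\theta_2=c_i$ meet $D$. So $\pi$ vanishes to odd order on the line $\theta_i=c_i$, and to even order on the other. But $\pi$ is symmetric, so the two orders are equal. This contradiction shows that all $P_m\circ\Theta$ vanish, and Lemma~\ref{lem:taylor}(c) gives the claim.

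\section{Conclusion}

For polynomial parameterizations whose selected components form a diffeomorphism of $\R^q$, $q\ge2$, we found the exact condition under which an analytic estimator can converge with elementwise monotone errors. Whenever it holds, a division-free estimator converges exponentially. For generic maps of degree $3\bmod4$, it holds for all initial estimates if and only if $2p\ge3q$. Below this threshold, models that satisfy the linearizing assumption of \cite{GL} with analytic maps are therefore exceptional, and no analytic redesign covers the generic case.

The results concern noise-free data and guarantees that hold for all finitely exciting regressors. For degrees $1\bmod4$ and $2p<3q$, we proved failure only on an open set of maps. Whether it is generic there remains open.

\end{document}
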